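# Sharp Error Limits of Clustering-Based Average State Observers in Random Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a minimum-order average state observer on a random flow network can be improved by choosing its sensors, clusters and gain. The network has $N$ nodes, $m$ sensors and $k$ clusters. Its graph is a weighted Erdős–Rényi graph whose adjacency entries lie in $[0,1]$ and have mean $\mu$ and variance $\kappa\mu$. Suppose that $\kappa$ and $\rho=1-(2m+k)/N$ stay above a positive constant and that $k\mu/\log k\to\infty$. Then, with high probability, every stable design has squared $\mathcal H_2$ norm at least $(1-o(1))\kappa\rho k^2/(2(N-m))$ from the within-cluster deviation to the estimation error. If $k\le m$ and $k=o(N)$, this bound is attained for every sensor placement by sorting the nodes by out-degree and using a closed-form gain. If also $m=o(N)$, the optimum is asymptotically half the cost obtained with sensors and equal-sized clusters chosen without looking at the graph. Finally, on every directed graph with generic weights, zero error requires $2m+k>N$, and this threshold is sharp.

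## 1 Introduction

A large network with few sensors can be monitored by dividing its unmeasured nodes into clusters and estimating one average per cluster. The resulting observer is small, but its error is driven by the deviations of the nodes from their cluster averages.

Niazi, Cheng, Canudas-de-Wit and Scherpen [1] reduce this error by alternating between a greedy search over clusterings and the design of a gain. They test the method on random flow networks and propose sensor placement as a further direction. Their search is local and their fast gain has a single free parameter. It is therefore natural to ask how much a global optimization of sensors, clusters and gain could achieve.

### 1.1 Literature review

The observer of [1] is a functional observer in the form of Darouach [3]. Conditions for its exact convergence with a given clustering appear in [2]. Fernando [4] characterizes the least order of an exact observer with assignable poles for given outputs and targets, and Montanari et al. [5] treat given target nodes by graph methods. These works do not bound the error of an inexact observer whose targets may be chosen freely.

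A design procedure for approximate average observers is given in [6]. For clustering-based model reduction, error formulas and upper bounds are known for almost equitable partitions [7] and for block models with planted clusters [8]. The closest work on the choice of partition is by Scholkemper and Schaub [9]. They show that minimizing the deviation from equitability is NP-hard, while a long-term version of their cost is minimized by clustering the entries of the dominant eigenvector. Their problem involves neither sensors nor a gain. We know of no earlier sharp lower bound that holds over all placements, clusterings and gains.

### 1.2 Our contribution

We find the asymptotic optimal value of the joint design problem on Erdős–Rényi flow networks, under the growth conditions of Assumption 1.

- Theorem 2 is a lower bound for all stable designs, including those with very unequal clusters or arbitrarily large gains.
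- Theorem 6 gives a matching design when $k\le m$ and $k=o(N)$. It uses one sort and the structured gain of [1] with its parameter set to one.
- Theorem 8 shows that, when also $m=o(N)$, the best cost of a balanced clustering is determined by the variance of the out-degrees within its clusters. Optimization gains asymptotically a factor $\sqrt2$ in the $\mathcal H_2$ norm over a blind choice.

The optimal value is proportional to $N-2m-k$. Theorem 1 shows that the same quantity obstructs exact estimation on every directed graph with generic weights. All results concern the order-$k$ observer of [1, 2].

### 1.3 Organization of the paper

Section 2 states the problem, and Section 3 treats exact estimation. Section 4 proves the lower bound, and Section 5 constructs designs that attain it. Section 6 concludes. The longer probabilistic proofs are in the appendices.

## 2 Problem Formulation

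### 2.1 Clustered flow network

Let $g_{ij}\ge0$ be the weight of the edge from node $j$ to node $i$, let $G=(g_{ij})\in\mathbb R^{N\times N}$, and let $d_j=\sum_i g_{ij}$ be the out-degree of $j$. The flow network is
$$\dot x=Ax+Bu,\qquad A=G-\operatorname{diag}(d_1,\dots,d_N).$$
Thus $\mathbf 1^\top A=0$. Loops cancel in $A$ and are allowed only to simplify notation.

A *configuration* consists of a set of $m\ge1$ measured nodes and a partition of the other $n=N-m$ nodes into nonempty clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$. It is *balanced* if these sizes differ by at most one. Block indices 1 and 2 refer to measured and unmeasured nodes, and the output is $y=x_1$. Let $Q\in\{0,1\}^{n\times k}$ be the characteristic matrix of the partition, and put
$$Q^+=(Q^\top Q)^{-1}Q^\top,\qquad P=QQ^+,\qquad P_\perp=I-P .$$
We write $P_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$, and $\|\cdot\|$ for the Euclidean or spectral norm.

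### 2.2 Average state observer

For a gain $L\in\mathbb R^{k\times m}$, let
$$R_L=Q^+A_{22}-LA_{12},\qquad M_L=R_LQ .$$
The observer of [1, 2] estimates $Q^+x_2$ by $w+Ly$, where
$$\dot w=M_Lw+(Q^+A_{21}-LA_{11}+M_LL)y+(Q^+B_2-LB_1)u .$$
Its error satisfies $\dot\zeta=M_L\zeta+R_L\sigma$, where $\sigma=P_\perp x_2$ is the deviation vector. A *design* is a configuration together with a gain. It is *stable* if $M_L$ is Hurwitz.

### 2.3 Problem statement

Since $\sigma$ lies in the range of $P_\perp$, we measure a stable design by
$$J=\big\|(sI-M_L)^{-1}R_LP_\perp\big\|_{\mathcal H_2}^2. \tag{1}$$
This is the cost minimized by the linear matrix inequality of [1, Section 3.1]. We seek its infimum over all stable designs with given $m$ and $k$.

The problem statement and the heuristic of [1] use the cost $J_0$ obtained by omitting $P_\perp$ from (1). We treat $J_0$ in Section 5.3.

## 3 Exact Estimation under Generic Weights

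A stable design is *exact* if $J=0$, that is, if $R_LP_\perp=0$. A configuration is *tunable* if the rows of $Q^+$ and $Q^+A_{22}$ lie in the row space of $A_{12}$. This is the condition for convergence at an arbitrary rate in [1, Theorem 1].

**Theorem 1.** *On any directed graph, for almost all positive edge weights, every exact design satisfies $2m+k\ge N+1$, and every tunable configuration satisfies $2m\ge N$. On the complete directed graph, for almost all weights, every configuration with $2m+k\ge N+1$ admits an exact design.*

*Proof.* There are finitely many configurations, so fix one. Let $\mathcal Y\subseteq\mathbb R^n$ be the span of the rows of $A_{12}$ and $Q^\top A_{22}$. These $m+k$ rows sum to zero, so $\dim\mathcal Y\le m+k-1$. An exact design has $R_L=M_LQ^+$, and hence
$$\mathbf 1^\top=\mathbf 1^\top QQ^+=\mathbf 1^\top QM_L^{-1}R_L\in\mathcal Y .$$

Suppose that $2m+k\le N$, so that $\dim\mathcal Y<n$. Let $\mathcal B$ be the semialgebraic set of weight vectors for which $\mathbf 1^\top\in\mathcal Y$. For $t\in(0,\infty)^n$, multiply the weights of the edges leaving each unmeasured node $j$ by $t_j$. This multiplies column $j$ of $A$ by $t_j$. The new weights lie in $\mathcal B$ only if $(1/t_j)_j$ lies in the original $\mathcal Y$, which holds for a null set of $t$. By Fubini's theorem, the preimage of $\mathcal B$ under some such scaling is null. The scaling is a linear bijection, so $\mathcal B$ is null.

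Tunability puts $\mathbf 1^\top$ in the row space of $A_{12}$. The same argument then gives $m\ge n$.

For the converse, we have $m\ge n-k+1$. Let $H$ consist of the first $n-k$ rows of $A_{12}$, and let $b^\top$ be the next row. Let the columns of $Z$ be a basis of $\ker Q^\top$. Suppose that $HZ$ is invertible, and put $X=Q-Z(HZ)^{-1}HQ$. Apply a gain $\ell\in\mathbb R^k$ to the row $b^\top$, the gain $(Q^+A_{22}-\ell b^\top)Z(HZ)^{-1}$ to the rows $H$, and zero gain to the other rows. Then
$$R_LZ=0,\qquad M_L=Q^+A_{22}X-\ell\, b^\top X .$$
It therefore suffices that $HZ$ be invertible and $(Q^+A_{22}X,\,b^\top X)$ be observable.

These conditions hold generically if they hold for one choice of real weights. Real weights produce every matrix with zero column sums. Take
$$A_{22}=Q\operatorname{diag}(1,\dots,k)Q^+,\qquad H=Z^\top,\qquad b^\top=-\mathbf 1^\top A_{22}-\mathbf 1^\top H,$$
with the other rows of $A_{12}$ zero. Then $X=Q$, and the pair becomes $\big(\operatorname{diag}(1,\dots,k),\,-(n_1,2n_2,\dots,kn_k)\big)$, which is observable. ∎

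## 4 Lower Bound on the Estimation Error in Random Networks

### 4.1 Network model and main result

We let $N\to\infty$ and allow $m$, $k$ and the law of the weights to depend on $N$.

**Assumption 1.** There is a constant $c_0>0$ such that the following hold.

1. The $g_{ij}\in[0,1]$ are independent and identically distributed, either for all $i,j$, or for $i\le j$ with $G$ symmetric. They have mean $\mu>0$ and variance $\kappa\mu$, with $\kappa\ge c_0$.
2. $k\ge2$ and $k\mu/\log k\to\infty$.
3. $\rho:=(N-2m-k)/N\ge c_0$.

The model of [1, Section 6.1] has edge probability $p$ and uniform weights, so $\mu=p/2$ and $\kappa=2/3-p/2$. For unweighted graphs, $\mu=p$ and $\kappa=1-p$. For fixed $p$, the second condition only requires $k\to\infty$.

Put $d=N\mu$. The assumption implies $\kappa\le1$, $n\ge N/2$, $k\to\infty$ and $d/\log N\to\infty$. We write *whp* for "with probability tending to one". Random $o(\cdot)$ terms are meant in probability, uniformly over the configurations considered. Define
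$$J^\star=\frac{\kappa}{2}\cdot\frac{N-2m-k}{N}\cdot\frac{k^2}{N-m}. \tag{2}$$

**Theorem 2.** *Let Assumption 1 hold and fix $\varepsilon>0$. Then whp every stable design satisfies $J\ge(1-\varepsilon)J^\star$.*

In particular, the bound holds for designs chosen with full knowledge of the graph.

### 4.2 Normalization and uniform estimates

Put
$$\Lambda=Q^\top Q,\qquad U=Q\Lambda^{-1/2},\qquad R=\Lambda^{1/2}R_L=U^\top A_{22}-\Lambda^{1/2}LA_{12},\qquad M=RU .$$
Then $U^\top U=I$, $UU^\top=P$, and $M$ is similar to $M_L$. For a stable design,
$$J=\operatorname{tr}(\Lambda^{-1}W),\qquad MW+WM^\top+RP_\perp R^\top=0,\qquad W\succeq0. \tag{3}$$
Any $j$ of the numbers $1/n_\alpha$ have sum at least $j^2/n$. Ky Fan's minimum principle therefore gives, for every $W\succeq0$,
$$W\text{ has }j\text{ eigenvalues}\ge\tau\quad\Longrightarrow\quad\operatorname{tr}(\Lambda^{-1}W)\ge\tau j^2/n. \tag{4}$$

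Let $\tilde G=G-\mu\mathbf 1\mathbf 1^\top$, $\tilde D=\operatorname{diag}(d_j-d)$ and $\Delta=\tilde G-\tilde D$. Then
$$A=-dI+\mu\mathbf 1\mathbf 1^\top+\Delta,\qquad \mathbf 1^\top\Delta=0. \tag{5}$$
For $\mathcal I\subseteq\{1,\dots,k\}$, let $U_{\mathcal I}$ consist of the corresponding columns of $U$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) Whp $\|\tilde G\|\le5\sqrt d$ and $\|\Delta\|=o(d)$.*

*(b) Suppose that a fixed rule assigns to each configuration and each $\mathcal I$ a matrix $Y\in\mathbb R^{n\times n}$ that depends on the graph only through $A_{12}$, with $\|Y\|\le1$ and $U^\top Y=0$. Then, uniformly over configurations and $\mathcal I$,*
$$\|U_{\mathcal I}^\top\tilde G_{22}Y\|_F^2=\kappa\mu|\mathcal I|\,\|Y\|_F^2+o(kd).$$

*(c) Let $\tilde G^{\rm in}$ be $\tilde G_{22}$ with the entries between different clusters set to zero. Then $\|U^\top\tilde G^{\rm in}\|_F^2=o(kd)$ uniformly.*

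The next lemma limits the benefit of a large gain. It says that most patterns of cluster averages can be hidden from the sensors by a deviation of comparable size.

**Lemma 4.** *Let Assumption 1 hold and fix $\delta\in(0,1/4)$. There is a constant $K=K(\delta,c_0)$ such that whp the following holds for every configuration. We have $\operatorname{rank}A_{12}\ge m-\delta k$, and there is a subspace $\mathcal H\subseteq\mathbb R^k$ of codimension at most $3\delta k$ such that each $h\in\mathcal H$ has an $x\in\mathbb R^n$ with*
$$A_{12}x=0,\qquad \mathbf 1^\top x=0,\qquad U^\top x=h,\qquad \|P_\perp x\|\le K\|h\|. \tag{6}$$
*If $m=o(N)$, one may take $K=\delta$.*

### 4.3 Elimination of the gain

Let $\mathcal K=\ker A_{12}\cap\ker U^\top$. Its dimension is at least $\rho N$, and the action of $R$ on it does not depend on $L$.

**Lemma 5.** *Let Assumption 1 hold and fix $\delta\in(0,1/4)$. Whp, for every stable design with $J\le2k^2/n$, there is a subspace $\mathcal T\subseteq\mathbb R^k$ of codimension at most $4\delta k$ such that*
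$$\|P_{\mathcal K}A_{22}^\top Uv\|^2\le2d\,\big(v^\top Wv+\delta\|v\|^2\big)\qquad\text{for all }v\in\mathcal T. \tag{7}$$

*Proof.* Put $\tau=2/\delta^2$. By (4), at most $\delta k$ eigenvalues of $W$ exceed $\tau$. Let $\mathcal T$ consist of the vectors $v$ in the span of the other eigenvectors for which $Wv\in\mathcal H$. Its codimension is at most $4\delta k$.

For $v\in\mathcal T$, put $h=Wv$, so that $\|h\|\le\tau\|v\|$, and take $x$ from (6). Subtracting $P_{\mathcal K}x$ preserves (6), so we may assume $x\perp\mathcal K$. With $r=R^\top v$, equation (3) gives $2r^\top Uh+\|P_\perp r\|^2=0$. Substitute $Uh=x-P_\perp x$ and complete the square, as in the derivation of the Kalman filter:
$$-2r^\top x=\|P_\perp(r-x)\|^2-\|P_\perp x\|^2\ge\|P_{\mathcal K}r\|^2-K^2\tau^2\|v\|^2 .$$
The gain disappears from both sides. Indeed, $P_{\mathcal K}r=P_{\mathcal K}A_{22}^\top Uv$, and (5) and (6) give
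$$r^\top x=-d\,v^\top Wv+v^\top U^\top\Delta_{22}x .$$
Hence
$$\|P_{\mathcal K}A_{22}^\top Uv\|^2\le2d\,v^\top Wv+\big(2\|\Delta\|(1+K)\tau+K^2\tau^2\big)\|v\|^2 .$$
The last coefficient is $o(d)$ by Lemma 3(a). ∎

### 4.4 Proof of Theorem 2

We may assume $\varepsilon<1$. Put
$$\omega=\kappa\rho/2,\qquad \eta=\varepsilon^2c_0/4,\qquad \delta=\varepsilon\eta c_0^2/300 .$$
It suffices to consider stable designs with $J\le J^\star=\omega k^2/n$. Call a cluster $\alpha$ *cheap* if $W_{\alpha\alpha}<(1-\varepsilon)\omega$. We claim that whp no such design has more than $\varepsilon k$ cheap clusters.

Suppose that one does, and let $\mathcal I$ index its $\lceil\eta k\rceil$ smallest cheap clusters. For large $N$, these contain at most $N|\mathcal I|/(\varepsilon k)\le\varepsilon c_0N/2$ nodes. Let $\mathcal K_{\mathcal I}$ consist of the vectors of $\mathcal K$ that vanish on these nodes. Then
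$$\dim\mathcal K_{\mathcal I}\ge(1-\varepsilon/2)\rho N .$$
If $v$ is supported on $\mathcal I$, then $(A_{22}-\tilde G_{22})^\top Uv$ is a multiple of $\mathbf 1$ plus a vector supported on these nodes. It is therefore orthogonal to $\mathcal K_{\mathcal I}$, and
$$\|P_{\mathcal K}A_{22}^\top Uv\|\ge\|P_{\mathcal K_{\mathcal I}}\tilde G_{22}^\top Uv\| .$$

Sum (7) over an orthonormal basis of $\mathcal T\cap\mathbb R^{\mathcal I}$. Completing this basis to one of $\mathbb R^{\mathcal I}$ takes at most $4\delta k$ vectors, so
$$\|U_{\mathcal I}^\top\tilde G_{22}P_{\mathcal K_{\mathcal I}}\|_F^2-4\delta k\|\tilde G\|^2\le2d\Big(\sum_{\alpha\in\mathcal I}W_{\alpha\alpha}+\delta k\Big).$$
Apply Lemma 3(a), and Lemma 3(b) with $Y=P_{\mathcal K_{\mathcal I}}$. After division by $2d$,
$$(1-\varepsilon/2)\omega|\mathcal I|-50\delta k-o(k)\le(1-\varepsilon)\omega|\mathcal I|+\delta k .$$
Since $\omega\ge c_0^2/2$, this gives $\varepsilon\eta c_0^2/4\le51\delta+o(1)$, contradicting the choice of $\delta$.

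Thus at least $(1-\varepsilon)k$ clusters are not cheap, and
$$J=\sum_\alpha\frac{W_{\alpha\alpha}}{n_\alpha}\ge(1-\varepsilon)\,\omega\,\frac{(1-\varepsilon)^2k^2}{n}=(1-\varepsilon)^3J^\star .$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.5 Necessity of a density condition

The following example shows that Theorem 2 can fail when $k\mu$ is constant. Thus the second condition of Assumption 1 is needed, up to its logarithm.

Take a directed unweighted graph with $k\to\infty$, $k\le\sqrt N$, $p=1/(5k)$ and $m=\lceil N/4\rceil$. Make a fixed set $\mathcal S$ of $k-1$ nodes into singleton clusters. Whp at most $m$ other nodes have an edge into $\mathcal S$. Measure these nodes, together with enough of the lowest-numbered remaining nodes to reach $m$. Put the rest in $\mathcal C_k$ and take $L=0$.

For $j\in\mathcal C_k$, let $a_j$ count the edges from $j$ to measured nodes, and let $\bar a$ be the average of the $a_j$. Then $M_L$ is block triangular with diagonal blocks $A_{\mathcal S\mathcal S}$ and $-\bar a$. Whp $\bar a>0$ and every node of $\mathcal S$ has an edge leaving $\mathcal S$, so both blocks are Hurwitz.

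Only the last row of $R_LP_\perp$ is nonzero, and its entries on $\mathcal C_k$ are $-(a_j-\bar a)/n_k$. Given the rows of $G$ indexed by $\mathcal S$, the $a_j$ are independent binomial variables with parameters $m$ and $p$. Hence
$$J=\frac{\sum_j(a_j-\bar a)^2}{2\bar a\,n_k^2}=O(1/N)$$
in probability, whereas $J^\star$ has order $k^2/N$.

## 5 Asymptotically Optimal Designs

### 5.1 Degree-sorted clustering with a closed-form gain

The *degree-sorted clustering* lists the unmeasured nodes by out-degree and cuts the list into $k$ consecutive blocks whose sizes differ by at most one. For $\lambda\in(0,1]$, define
$$S_\lambda=P_\perp+\lambda P,\qquad L_\lambda=Q^+A_{22}P_\perp(A_{12}S_\lambda)^\dagger, \tag{8}$$
where $\dagger$ denotes the pseudoinverse. The structured gain of [1] is
$$(Q^+A_{22}-\phi\,Q^+A_{22}QQ^+)A_{12}^\dagger,$$
so $L_1$ is that gain with $\phi=1$.

We now also assume $m\mu\to\infty$. This follows from Assumption 1 whenever $k\le m$, as required in [1].

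**Theorem 6.** *Let Assumption 1 hold, let $m\mu\to\infty$, and fix $\varepsilon>0$. There is a constant $\lambda\in(0,1]$ such that whp, for every sensor placement, the degree-sorted clustering with gain $L_\lambda$ is stable and satisfies*
$$J\le(1+\varepsilon)\,\frac{n/k}{\lfloor n/k\rfloor}\,J^\star .$$
*If $k=o(N)$, one may take $\lambda=1$.*

**Corollary 6.1.** *Let Assumption 1 hold and let $m\mu\to\infty$. If $k=o(N)$, or if $k$ divides $n$, the infimum of $J$ over all stable designs is $(1+o(1))J^\star$.*

Under these conditions, the position of the sensors has no first-order effect on the optimal cost. Their number matters only when it is proportional to $N$. For $k=o(N)$, formula (2) shows that halving the few-sensor cost requires measuring a third of the network.

Let $F=U^\top A_{22}P_\perp$, and let $\Pi_\lambda$ be the orthogonal projector onto $\ker(A_{12}S_\lambda)$. By (5),
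$$F=U^\top\Delta_{22}P_\perp=U^\top\tilde G_{22}P_\perp-U^\top\tilde D_{22}P_\perp. \tag{9}$$

**Lemma 7.** *Let Assumption 1 hold, let $m\mu\to\infty$, and fix $\lambda\in(0,1]$. Whp, for every configuration, the gain $L_\lambda$ gives a stable design with*
$$\operatorname{tr}W\le(1+o(1))\Big(\frac{\|F\Pi_\lambda\|_F^2}{2d}+32\Big).$$
*The same holds for $L=0$, with $\Pi_\lambda$ replaced by $I$.*

*Proof.* From (8), $\Lambda^{1/2}L_\lambda A_{12}S_\lambda=F(I-\Pi_\lambda)$. Multiply this on the right by $P_\perp$ and by $U$, and use $FU=0$. This gives
$$RP_\perp=F\Pi_\lambda P_\perp,\qquad M=U^\top A_{22}U+\lambda^{-1}F\Pi_\lambda U .$$
For $L=0$, these identities hold with $I$ in place of $\Pi_\lambda$.

Let $e=U^\top\mathbf 1/\sqrt n$, a unit vector, and let $\Theta=dI-n\mu ee^\top$. The matrix $\Theta$ has eigenvalue $m\mu$ on $e$ and eigenvalue $d$ on $e^\perp$. By (5),
$$U^\top A_{22}=-\Theta U^\top+U^\top\Delta_{22}.$$
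Since $\mathbf 1^\top\Delta=0$,
$$\|e^\top U^\top\Delta_{22}\|=\|\mathbf 1^\top\tilde G_{12}\|/\sqrt n\le5\sqrt{dm/n}\le8\sqrt{m\mu}.$$
Therefore $\|\Theta^{-1}U^\top\Delta_{22}\|\le\|\Delta\|/d+8/\sqrt{m\mu}=o(1)$. With (9), this yields
$$\|\Theta^{-1}M+I\|=o(1),\qquad\|\Theta^{-1}RP_\perp\|=o(1). \tag{10}$$
Thus $\Theta^{-1}M+M^\top\Theta^{-1}\preceq-(2-o(1))I$, so $M$ is Hurwitz. Multiplying the Lyapunov equation in (3) by $\Theta^{-1}$ and taking traces gives
$$(2-o(1))\operatorname{tr}W\le\operatorname{tr}(\Theta^{-1}RP_\perp R^\top)\le\frac{\|F\Pi_\lambda\|_F^2}{d}+\frac{\|e^\top F\|^2}{m\mu}.$$
The last term is at most $64$. ∎

Let $\bar d_\alpha$ be the mean out-degree in $\mathcal C_\alpha$, and define the normalized degree variance
$$\chi=\frac1{nd}\sum_{\alpha=1}^k\sum_{j\in\mathcal C_\alpha}(d_j-\bar d_\alpha)^2 .$$
Row $\alpha$ of $U^\top\tilde D_{22}P_\perp$ is supported on $\mathcal C_\alpha$, with entries $(d_j-\bar d_\alpha)/\sqrt{n_\alpha}$. For balanced configurations it follows that
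$$\frac{nd\chi}{\lceil n/k\rceil}\le\|U^\top\tilde D_{22}P_\perp\|_F^2\le\frac{nd\chi}{\lfloor n/k\rfloor}. \tag{11}$$

*Proof of Theorem 6.* We first show that sorting gives $\chi=o(1)$. Fix an integer $T\ge1$. Obtain $\hat d_j$ by clipping $d_j-d$ to $[-T\sqrt d,T\sqrt d]$ and rounding toward zero to a multiple of $\sqrt d/T$. This is a nondecreasing function of $d_j$ with at most $2T^2+1$ values. Since $\mathbb E(d_j-d)^4\le3d^2+d\le4d^2$,
$$\mathbb E(d_j-d-\hat d_j)^2\le\frac d{T^2}+\frac{\mathbb E(d_j-d)^4}{T^2d}\le\frac{5d}{T^2}.$$
By Markov's inequality, with probability at least $1-5/T$,
$$\sum_{j=1}^N(d_j-d-\hat d_j)^2\le Nd/T. \tag{12}$$
For any placement, $\hat d_j$ is constant on all but at most $2T^2$ of the sorted clusters, and each cluster has at most $2n/k$ nodes. Hence (12) implies
$$\sqrt\chi\le\sqrt{2/T}+2T^2/\sqrt k .$$
Letting $N\to\infty$ and then $T\to\infty$ gives $\chi=o(1)$, uniformly over placements.

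Now (9), (11) and Lemma 3(b) with $Y=P_\perp\Pi_\lambda$ give
$$\|F\Pi_\lambda\|_F^2=\kappa\mu k\,\|P_\perp\Pi_\lambda\|_F^2+o(kd),$$
where
$$\|P_\perp\Pi_\lambda\|_F^2=n-\operatorname{rank}A_{12}-\|\Pi_\lambda U\|_F^2. \tag{13}$$
Fix $\delta\in(0,1/4)$ and apply Lemma 4. If $k=o(N)$, then (13) is at most $(\rho+o(1))N$ for $\lambda=1$.

In general, take $\lambda=\min(1,\delta/K)$. For a unit vector $h\in\mathcal H$ and $x$ as in (6), the vector $x'=Uh+\lambda P_\perp x$ satisfies $A_{12}S_\lambda x'=\lambda A_{12}x=0$. Hence
$$\|\Pi_\lambda Uh\|^2\ge\frac{(x'^\top Uh)^2}{\|x'\|^2}\ge\frac1{1+\delta^2}\ge1-\delta .$$
Summing over an orthonormal basis of $\mathcal H$ gives $\|\Pi_\lambda U\|_F^2\ge(1-4\delta)k$. So (13) is at most $\rho N+5\delta k$.

In both cases, Lemma 7 gives $\operatorname{tr}W\le\kappa k(\rho+5\delta+o(1))/2$. Since $J\le\operatorname{tr}W/\lfloor n/k\rfloor$, a sufficiently small $\delta$ completes the proof. ∎

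### 5.2 The value of optimizing the clustering

With few sensors, the best cost of every balanced clustering can be determined.

**Theorem 8.** *Let Assumption 1 hold, with $m\mu\to\infty$ and $m+k=o(N)$. Uniformly over balanced configurations, the infimum over stabilizing gains satisfies*
$$\inf_LJ=\frac{k^2}{2n}\big(\kappa+\chi+o(1)\big), \tag{14}$$
*and both $L_1$ and $L=0$ achieve the right-hand side. Moreover:*

1. *$\chi\le\kappa+o(1)$ for all configurations;*
2. *$\chi=o(1)$ for degree-sorted clusterings;*
3. *$\chi=\kappa+o(1)$ for a configuration chosen independently of the graph.*

The proof is in Appendix B. Together with Theorem 2, it gives the following.

**Corollary 8.1.** *Under the hypotheses of Theorem 8, a balanced configuration chosen independently of the graph, with gain $L_1$, has $\mathcal H_2$ norm $\sqrt2+o(1)$ times the infimum over all designs. No balanced configuration with gain $L_1$ is asymptotically worse. A balanced configuration with its best gain is asymptotically optimal if and only if $\chi=o(1)$.*

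### 5.3 The unprojected cost

The cost $J_0$ also charges for inputs that are constant on clusters, although $\sigma$ has no such component. In the regime of Theorem 8, these inputs dominate, and optimization has no first-order benefit.

**Theorem 9.** *Under the hypotheses of Theorem 8, every stable design satisfies $J_0\ge(1-o(1))\,dk^2/(2n)$. Every balanced configuration with gain $L_1$ or $L=0$ satisfies $J_0=(1+o(1))\,dk^2/(2n)$.*

*Proof.* We have $J_0=\operatorname{tr}(\Lambda^{-1}W_0)$, where $MW_0+W_0M^\top+RR^\top=0$. Apply Lemma 4 with $K=\delta$. For a unit vector $v\in\mathcal H$, take $x$ from (6) with $h=v$, and put $r=R^\top v$. Then $r^\top x=-d+o(d)$ and $\|x\|\le1+\delta$, so whp $\|r\|\ge(1-2\delta)d$. The Lyapunov equation gives
$$\|r\|^2=-2r^\top UW_0v\le2\|r\|\,\|W_0v\| .$$
Thus $W_0$ has at least $(1-3\delta)k$ eigenvalues that are at least $(1-2\delta)d/2$. The lower bound follows from (4), since $\delta$ is arbitrary.

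For the two stated gains, $R=MU^\top+RP_\perp$ and (10) give $\|\Theta^{-1}R\|\le1+o(1)$. The trace argument of Lemma 7 then yields
$$(2-o(1))\operatorname{tr}W_0\le\operatorname{tr}(\Theta^{-1}RR^\top)\le(1+o(1))\operatorname{tr}\Theta\le(1+o(1))kd .$$
Dividing by $\lfloor n/k\rfloor$ gives the upper bound. ∎

## 6 Concluding Remarks

Under Assumption 1, with $k\le m$ and $k=o(N)$, the joint design of sensors, clusters and gain has the asymptotic value (2). The structured gain of [1] attains this value, and sorting by out-degree replaces the search over clusterings. When also $m=o(N)$, the whole optimization is worth a factor $\sqrt2$ in norm.

These statements are asymptotic. They give no numerical guarantee for the instance simulated in [1, Section 6.1], where $k\mu=1/4$. The optimal cost for bounded $k\mu$, where unequal clusters can do much better, is not determined here. Neither is the optimal cost on scale-free graphs.

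## Appendix A: Proofs of Lemmas 3 and 4

We use Talagrand's inequality [11]: a convex 1-Lipschitz function of independent variables in $[0,1]$ differs from its median by $t$ or more with probability at most $4e^{-t^2/4}$.

For such a function $f\ge0$, put $\bar f=(\mathbb Ef^2)^{1/2}$. Integrating the tail shows that $\bar f$ is within $4$ of the median. Treating $t\ge8$ and $t<8$ separately, and then integrating again, gives
$$\Pr(|f-\bar f|\ge t)\le e^{4-t^2/16},\qquad \mathbb E\,e^{(f-\bar f)^2/32}\le e^5. \tag{15}$$

There are at most $(k+1)^N$ configurations, and $kd/(N\log k)\to\infty$. Consequently, for any constant $c>0$, a failure probability of $e^{O(N)-ckd}$ permits a union bound over all configurations and all sets $\mathcal I$.

### A.1 Proof of Lemma 3

(a) We use the following result of Bandeira and van Handel [12, Corollary 3.12 and Remark 3.13]. Suppose that a symmetric $q\times q$ matrix has independent centered entries on and above the diagonal, bounded by one in modulus, and that the variances in each row sum to at most $d$. Then its norm exceeds $4\sqrt d+t$ with probability at most $qe^{-ct^2}$, where $c>0$ is absolute.

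Apply this with $t=\sqrt d$ to $\tilde G$, or to its symmetric dilation in the directed case. Bernstein's inequality also gives $\|\tilde D\|=O(\sqrt{d\log N})$ whp. Both claims follow from $d/\log N\to\infty$.

(b) Fix a configuration and $\mathcal I$, and condition on $A_{12}$, which is independent of $G_{22}$. The function $f=\|U_{\mathcal I}^\top\tilde G_{22}Y\|_F$ is convex and $\sqrt2$-Lipschitz in the independent entries. In the directed case,
$$\mathbb Ef^2=\kappa\mu|\mathcal I|\,\|Y\|_F^2\le kd .$$
In the symmetric case, expanding the square adds
$$\kappa\mu\Big(\|U_{\mathcal I}^\top Y\|_F^2-\sum_j\|U_{\mathcal I}^\top e_j\|^2\|Y^\top e_j\|^2\Big),$$
where the $e_j$ are the coordinate vectors. Since $U^\top Y=0$, this has modulus at most $k\mu=o(kd)$. Apply (15) with $t=\delta\sqrt{kd}$ for an arbitrary fixed $\delta>0$, and take the union bound.

(c) The function $\|U^\top\tilde G^{\rm in}\|_F$ is also convex and $\sqrt2$-Lipschitz. Its mean square is $\kappa\mu n\le d=o(kd)$, so the same argument applies. ∎

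### A.2 Proof of Lemma 4

We expose rows one at a time and express a determinant through distances to subspaces, following the approach of Tao and Vu [10].

Fix a configuration. Let $g_1,\dots,g_m$ be the rows of $\tilde G_{12}$, let $\mathcal U=\operatorname{range}U$, and put $\beta=\kappa\rho d/4$. Start from $\mathcal R_0=\{0\}$, and at step $t$ let
$$b_t=\operatorname{dist}(g_t,\ \mathcal R_{t-1}+\mathcal U).$$
If $b_t^2\ge\beta$, *accept* the row and set $\mathcal R_t=\mathcal R_{t-1}+\operatorname{span}g_t$. Otherwise *reject* it and set $\mathcal R_t=\mathcal R_{t-1}$. At every step, $\mathcal R_t\cap\mathcal U=\{0\}$.

*Few rows are rejected.* The space $\mathcal R_{t-1}+\mathcal U$ has codimension at least $\rho N$. Given the earlier rows, the mean of $b_t^2$ is therefore at least $4\beta$, and (15) bounds the probability of rejection by $e^{4-\beta/16}$. The probability of at least $\delta k$ rejections is thus at most
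$$\big(Ne^{4-\beta/16}\big)^{\lceil\delta k\rceil}\le e^{-ckd}$$
for a constant $c>0$ and large $N$. The accepted rows are independent modulo $\mathcal U$, which contains $\mathbf 1$. Hence the corresponding rows of $A_{12}$ are independent, and the rank bound follows.

*A determinant bound.* Let $a_t$ be the norm of the projection of $g_t$ onto the $k$-dimensional space $(\mathcal R_{t-1}+\mathcal U)\cap\mathcal R_{t-1}^\perp$. Its conditional root mean square is $\bar a=\sqrt{\kappa\mu k}$. Iterating the second inequality of (15) gives, for any fixed $\theta>0$,
$$\Pr\Big(\sum_t(a_t-\bar a)^2>\theta kd\Big)\le e^{5m-\theta kd/32}.$$
So whp every configuration has fewer than $\delta k$ rejections and satisfies
$$\sum_ta_t^2\le2kd\,(m/N+\theta).$$

Let $\Pi$ project onto $\mathcal R_m^\perp$, and put $\Gamma=U^\top\Pi U$. Consider the Gram determinant of the accepted rows together with the columns of $U$. Computing it with either group first gives
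$$\prod_{t\text{ accepted}}b_t^2=\det\Gamma\prod_{t\text{ accepted}}(a_t^2+b_t^2).$$
Therefore
$$-\log\det\Gamma\le\frac1\beta\sum_ta_t^2\le\frac{8k}{c_0^2}\Big(\frac mN+\theta\Big).$$
Take $\theta=1/2$, and choose the constant $K$ so large that the right-hand side is at most $\delta k\log(1+K^2)$. If $m=o(N)$, the same inequality holds with $K=\delta$ for sufficiently small $\theta$ and large $N$.

*The subspace.* The eigenvalues of $\Gamma$ lie in $(0,1]$, so at most $\delta k$ of them are below $1/(1+K^2)$. For $h$ in the span of the other eigenvectors, put $x=\Pi U\Gamma^{-1}h$. Then $x$ is orthogonal to the accepted rows, $U^\top x=h$, and
$$\|P_\perp x\|^2=h^\top\Gamma^{-1}h-\|h\|^2\le K^2\|h\|^2 .$$
Require in addition that $x$ be orthogonal to $\mathbf 1$ and to the rejected rows. These are at most $\delta k+1$ linear conditions on $h$, and they imply $A_{12}x=0$. For large $N$, the resulting subspace $\mathcal H$ has codimension at most $3\delta k$. ∎

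## Appendix B: Proof of Theorem 8

*Step 1: the degree variance.* The vector of centered degrees is $\tilde G^\top\mathbf 1$. Its norm is convex and $\sqrt{2N}$-Lipschitz, with mean square $\kappa Nd$. By (15),
$$\|\tilde G^\top\mathbf 1\|^2=(\kappa+o(1))Nd .$$
Consider the $(m+k)$-dimensional space of vectors in $\mathbb R^N$ that are constant on each cluster. The number $nd\chi$ is $\|\tilde G^\top\mathbf 1\|^2$ minus the squared norm of the projection of $\tilde G^\top\mathbf 1$ onto this space. This proves claim 1.

The covariance matrix of $\tilde G^\top\mathbf 1$ has norm at most $2d$. For a configuration independent of the graph, the subtracted term therefore has mean at most $2d(m+k)=o(Nd)$. This proves claim 3. Claim 2 was shown in the proof of Theorem 6.

*Step 2: the upper bound.* By Lemma 3(b) and (11), the two terms on the right of (9) have squared Frobenius norms $kd(\kappa+o(1))$ and $kd(\chi+o(1))$. Row $\alpha$ of the second term is supported on $\mathcal C_\alpha$, so their inner product equals
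$$\langle U^\top\tilde G^{\rm in},\,U^\top\tilde D_{22}P_\perp\rangle .$$
This is $o(kd)$ by Lemma 3(c). Hence
$$\|F\|_F^2=kd\,(\kappa+\chi+o(1)). \tag{16}$$
For balanced configurations, $J=(1+o(1))(k/n)\operatorname{tr}W$. Lemma 7 now gives the upper bound in (14), for both $L_1$ and $L=0$.

*Step 3: the sensors cancel a negligible part of $F$.* Fix $T\ge2$, put $\hat D=\operatorname{diag}(\hat d_j)$ as in the proof of Theorem 6, and define
$$\hat F=U^\top(\tilde G_{22}-\hat D_{22})P_\perp .$$
On the event (12) and that of Lemma 3(a),
$$\|F-\hat F\|_F^2\le4kd/T,\qquad\|\hat F\|\le(5+T)\sqrt d. \tag{17}$$
Let $P_0=P_\perp-P_{\mathcal K}$, a projector of rank at most $m$. We claim that
$$\|\hat FP_0\|_F^2=o(kd). \tag{18}$$
For the part of $\hat F$ containing $\tilde G_{22}$, this is Lemma 3(b) with $Y=P_0$.

For the other part, refine the clustering into exactly $k'=(2T^2+1)k$ clusters on each of which $\hat d_j$ is constant. This is possible because $k=o(N)$. Let $P'$ be the projector associated with the refinement. The rows of $U^\top\hat D_{22}P_\perp$ lie in the range of $P'-P$, so
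$$\|U^\top\hat D_{22}P_0\|_F\le T\sqrt d\,\|P_0(P'-P)\|_F .$$

Assumption 1 also holds with $k'$ clusters, so Lemma 4 applies to all refinements, with any fixed $\delta'\in(0,1/4)$ and $K=\delta'$. It gives a subspace of codimension at most $3\delta'k'$ in the range of $P'-P$ in which every $z$ has an $x$ with
$$A_{12}x=0,\qquad P'x=z,\qquad\|x-z\|\le\delta'\|z\| .$$
Then $Px=Pz=0$, so $x\in\mathcal K$, and $\|P_0z\|=\|P_0(z-x)\|\le\delta'\|z\|$. Hence
$$\|P_0(P'-P)\|_F^2\le(\delta'^2+3\delta')k' .$$
Since $\delta'$ is arbitrary, (18) follows.

*Step 4: the lower bound.* The right-hand side of (14) is at most $(1+o(1))k^2/n$. It therefore suffices to consider stable designs with $J\le2k^2/n$. Apply Lemma 5 with $\delta=T^{-4}$, and sum (7) over an orthonormal basis of $\mathcal T$:
$$\|P_{\mathcal T}FP_{\mathcal K}\|_F^2\le2d\,(\operatorname{tr}W+\delta k).$$
By (17) and (18),
$$\begin{aligned}\|F-P_{\mathcal T}FP_{\mathcal K}\|_F&\le2\|F-\hat F\|_F+\|\hat FP_0\|_F+\sqrt{4\delta k}\,\|\hat F\|\\&\le\sqrt{kd}\,\Big(\frac4{\sqrt T}+\frac{2(5+T)}{T^2}+o(1)\Big).\end{aligned}$$
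These bounds hold for all such designs simultaneously, with probability at least $1-5/T-o(1)$. Let $N\to\infty$ and then $T\to\infty$. With (16), we obtain
$$\operatorname{tr}W\ge\frac k2\,(\kappa+\chi-o(1)),$$
which is the lower bound in (14). ∎
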